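# Short Proof of the Inapproximability of Winner Determination in Combinatorial Auctions from the PCP Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandholm showed that for any fixed $\epsilon>0$, no polynomial-time algorithm approximates the optimal revenue of a combinatorial auction with $n$ bids within a factor $n^{1-\epsilon}$, unless $\mathcal{NP}=\mathcal{ZPP}$. His proof is a reduction from Håstad's theorem on maximum clique, which carries all of the difficulty. The proofs of that theorem that we know start from the PCP theorem, apply a parallel repetition theorem, and then encode and decode the strategies of a two-prover game. We give a short proof whose only imported result is the basic PCP theorem, with an unspecified constant gap. It uses no parallel repetition theorem, no two-prover game, and no long code. The main step is a fourth-moment inequality for functions on four points, applied to one coordinate of a table at a time.

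**Keywords:** Combinatorial auction, winner determination, inapproximability, maximum clique, probabilistically checkable proof.

## 1 Introduction

In a combinatorial auction, each bid offers a price for a bundle of items. The seller looks for disjoint bids of the largest total price. Sandholm [24, Proposition 2.3] proved that even a very rough worst case guarantee is out of reach. Unless $\mathcal{NP}=\mathcal{ZPP}$, no polynomial-time algorithm always comes within a factor $n^{1-\epsilon}$ of the optimum, where $n$ is the number of bids and $\epsilon>0$ is any constant. This result motivates the exact search algorithm of that paper, and it is the result that we reprove.

### 1.1 The existing route

Winner determination contains the independent set problem: vertices become bids and edges become items. The result therefore follows from Håstad's theorem on maximum clique [16]. A simpler proof has to simplify the proof of that theorem.

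The simplest proof that we know is due to Samorodnitsky and Trevisan [23], with the analysis of Håstad and Wigderson [18]. After the PCP theorem, it has four stages:

1. The parallel repetition theorem [22] produces a two-prover game with small soundness error.
2. The provers' answers are written in folded long codes [6] and queried with noise. Large Fourier coefficients are decoded into strategies for the game.
3. A graph test checks many linear relations among the queried bits, while few of those bits can be chosen freely.
4. Random tuples of tests are turned into a graph [14, 25].

Most of the difficulty lies in the first two stages.

### 1.2 Our route

We remove those two stages. In their place, an elementary reduction produces linear equations, and a single table is meant to list all products of $t$ variables. We prove directly that if every assignment violates many equations, then every table has small Fourier coefficients on a typical tuple of equations (Proposition 3.2). The proof uses Hölder's inequality and the inequality of arithmetic and geometric means. The only decoding is taking the sign of a real number.

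That proposition is the new step. The other steps adapt known ideas, which we credit and prove in full. We do not reprove the PCP theorem, which is also the starting point of the existing route. By itself, with standard amplification, it excludes only a factor $n^c$ for some small $c>0$.

Section 2 states the result and the form of the PCP theorem that we use. Section 3 contains the proof. Section 4 lists other consequences, Section 5 discusses related techniques, and Section 6 concludes.

## 2 Winner determination in combinatorial auctions

An instance consists of a set of $m$ items, a family $\mathcal S'$ of $n$ distinct nonempty bundles of items, and a price $\bar b(S)>0$ for each $S\in\mathcal S'$. The task is to solve

$$\max\Big\{\sum_{S\in\mathcal W}\bar b(S)\ :\ \mathcal W\subseteq\mathcal S',\ \text{the members of }\mathcal W\text{ are pairwise disjoint}\Big\}.\tag{1}$$

An algorithm *guarantees a bound $k$* if it always returns a feasible solution whose revenue is at least $1/k$ times the optimum.

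**Proposition 2.1 (inapproximability [24])** *Fix $\epsilon>0$. If a polynomial-time algorithm guarantees a bound $k\le n^{1-\epsilon}$ for problem (1), then $\mathcal{NP}=\mathcal{ZPP}$. This holds even if all prices are 1.*

We use the following result of [3, 4]. Other proofs are given in [12, 1].

**PCP theorem.** *There are a constant $\gamma>0$ and a deterministic polynomial-time map from Boolean formulas $\varphi$ to nonempty lists of clauses, with three literals each, such that the following holds. If $\varphi$ is satisfiable, some assignment satisfies all the clauses. Otherwise, every assignment falsifies at least a fraction $\gamma$ of them.*

## 3 Our reduction

We turn a formula into linear equations, the equations into checks on a table, and the checks into bids. Lists may contain repetitions. Random choices are uniform and independent unless stated otherwise.

### 3.1 From clauses to linear equations

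For a nonempty list $\mathcal L$ of linear equations over $\mathbb F_2$, let $\operatorname{unsat}(\mathcal L)$ be the smallest fraction of its equations violated by an assignment. We first make the *ratio* between the values of $\operatorname{unsat}$ in the two cases large. Both values may be tiny. The squaring step is due to Arora, Babai, Stern, and Sweedyk [2].

**Proposition 3.1** *For every constant $C>0$ there are a positive integer $t$ and a polynomial-time map from formulas $\varphi$ to lists $\mathcal L$ of linear equations over $\mathbb F_2$, with at most three variables each, such that*

- *if $\varphi$ is satisfiable, then $\operatorname{unsat}(\mathcal L)\le 1/(2t)$, and*
- *if $\varphi$ is unsatisfiable, then $\operatorname{unsat}(\mathcal L)\ge C/t$.*

**Proof.** Apply the PCP theorem, and regard each literal as $x$ or $1+x$. Replace each clause $l_1\vee l_2\vee l_3$ by the eight equations $\sum_{i\in I}l_i=1$, $I\subseteq\{1,2,3\}$. Exactly four of them fail if the clause is true, and all eight fail if it is false. So $\operatorname{unsat}$ is $1/2$ if $\varphi$ is satisfiable, and at least $(1+\gamma)/2$ otherwise.

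Next we square $\operatorname{unsat}$. Write the current list as $\lambda_i(x)=\beta_i$, $1\le i\le p$, where the $\lambda_i$ are linear forms and the $\beta_i$ are constants. Take fresh copies $y^1,\dots,y^p$ of the vector $x$, and replace the list by the $p^2$ linear equations

$$\lambda_j(y^i)=\beta_j\cdot(\lambda_i(x)+\beta_i),\qquad 1\le i,j\le p.$$

Fix $x$ and consider the block of equations with a given $i$. If $x$ satisfies the old equation $i$, then $y^i=0$ satisfies the whole block. If not, the block is a copy of the old list in its own variables $y^i$. Hence $\operatorname{unsat}$ is squared exactly. The largest number of variables in an equation at most doubles.

Choose a constant $H=2^h$ with $(1+\gamma)^H\ge 2C$, and square $h$ times. Now $\operatorname{unsat}$ is $2^{-H}$ in the first case and at least $2C\cdot2^{-H}$ in the second. Each equation has at most $w=3H$ variables.

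Finally, write each equation as $x_1+\dots+x_w=\beta$, padding with zeros. Replace it by the $w$ equations

$$z_{j-1}+x_j=z_j,\qquad 1\le j\le w,$$

where $z_0=0$, $z_w=\beta$, and $z_1,\dots,z_{w-1}$ are fresh variables. These equations add up to the original, so one of them must fail if the original fails. Taking the fresh variables to be the partial sums satisfies the first $w-1$ equations, and also the last if the original holds. Thus $\operatorname{unsat}$ is divided by exactly $w$. Take $t=w2^{H-1}$. $\square$

### 3.2 The table

From now on we write bits as signs. Let $V$ consist of the variables of $\mathcal L$ and one extra symbol $o$. An *assignment* is a map $X:V\to\{\pm1\}$ with $X(o)=1$. After padding with $o$, each equation $e$ reads $X(v_1)X(v_2)X(v_3)=\beta$, with $\beta\in\{\pm1\}$. We lay it out on the four points of $\Gamma=\mathbb F_2^2$:

| point $u$ | $00$ | $10$ | $01$ | $11$ |
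|---|---|---|---|---|
| symbol $v_e(u)$ | $o$ | $v_1$ | $v_2$ | $v_3$ |
| sign $s_e(u)$ | $1$ | $1$ | $1$ | $\beta$ |

For $f:V\to\mathbb R$, put $f_e(u)=s_e(u)f(v_e(u))$. If an assignment $X$ satisfies $e$, then $X_e$ is a *character*, that is, $X_e(a+b)=X_e(a)X_e(b)$ for all $a,b$.

**Definition 3.1** *A* table *is a map $F:V^t\to\{\pm1\}$. Its* view *from a tuple $\mathbf e=(e_1,\dots,e_t)\in\mathcal L^t$ is the function $F_{\mathbf e}:\Gamma^t\to\{\pm1\}$ given by*

$$F_{\mathbf e}(u_1,\dots,u_t)=s_{e_1}(u_1)\cdots s_{e_t}(u_t)\,F\big(v_{e_1}(u_1),\dots,v_{e_t}(u_t)\big).$$

So each value of a view is one table entry times a known sign.

For a real function $g$ on $\Gamma$ or $\Gamma^t$, let $\hat g(\sigma)=\mathbb E_u\,g(u)(-1)^{\sigma\cdot u}$ be its Fourier coefficients. Orthogonality of characters gives

$$Q(g):=\sum_\sigma\hat g(\sigma)^4=\mathbb E_{a,b,c}\ g(a)g(b)g(c)g(a+b+c).\tag{2}$$

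A character has $Q=1$. The following proposition shows that $Q$ is small for most views once $t\cdot\operatorname{unsat}(\mathcal L)$ is large.

**Proposition 3.2** *Let $\delta=\operatorname{unsat}(\mathcal L)$ and $\rho=1-3\delta/32$. For every $t\ge1$ and every table $F:V^t\to\{\pm1\}$,*

$$\mathbb E_{\mathbf e}\,Q(F_{\mathbf e})\le\rho^t.$$

**Proof.** Let $\mu$ be the distribution of $v_e(u)$ for random $e\in\mathcal L$ and $u\in\Gamma$. We first prove that every *real* function $f$ on $V$ satisfies

$$\mathbb E_e\,Q(f_e)\le\rho\ \mathbb E_{v\sim\mu}\,f(v)^4.\tag{3}$$

Put $A_u=\mathbb E_e f_e(u)^4$ and $A=\frac14\sum_uA_u=\mathbb E_{v\sim\mu}f(v)^4$. Replacing $f$ by $-f$ if needed, assume $f(o)\ge0$. Then $X=\operatorname{sign}f$ is an assignment, where $\operatorname{sign}0=1$. Let $I_e$ be 1 if $X$ satisfies $e$ and 0 otherwise, so that $\mathbb E_eI_e\le1-\delta$.

Evaluate $\mathbb E_eQ(f_e)$ by the right side of (2). The points $a,b,c,a+b+c\in\Gamma$ are all distinct with probability $4\cdot3\cdot2/4^3=3/8$.

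*Case 1: the points are not all distinct.* This event is invariant under translating all four points, so each point remains uniform when we condition on it. A product of four real numbers is at most the mean of their fourth powers. Therefore the conditional expectation is at most $A$.

*Case 2: the points are distinct.* The product is now $\prod_uf_e(u)=\beta f(o)f(v_1)f(v_2)f(v_3)$, which is at most zero when $X$ violates $e$. So the conditional expectation is at most

$$\mathbb E_e\Big[I_ef(o)\prod_{u\ne00}|f_e(u)|\Big]\ \le\ (1-\delta)^{1/4}\prod_{u\in\Gamma}A_u^{1/4}\ \le\ \Big(1-\frac\delta4\Big)A.$$

The first step is Hölder's inequality. It uses $\mathbb E_e(I_ef(o))^4\le(1-\delta)A_{00}$, which holds because $f(o)$ does not depend on $e$. The second step is the inequality of arithmetic and geometric means.

Together the two cases give at most $\frac58A+\frac38(1-\frac\delta4)A=\rho A$. This proves (3).

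It remains to apply (3) to each coordinate. Define a linear operator $T$ by $(Tf)(e,\sigma)=\widehat{f_e}(\sigma)$. Let $F^{(j)}$ be the function on $(\mathcal L\times\Gamma)^j\times V^{t-j}$ obtained by applying $T$ to each of the first $j$ arguments of $F$. Both the signs in Definition 3.1 and the characters of $\Gamma^t$ factor over coordinates, so

$$F^{(t)}\big((e_1,\sigma_1),\dots,(e_t,\sigma_t)\big)=\widehat{F_{\mathbf e}}(\sigma_1,\dots,\sigma_t).$$

Put

$$W_j=\mathbb E_{e_1,\dots,e_j}\sum_{\sigma_1,\dots,\sigma_j}\mathbb E_{v_{j+1},\dots,v_t\sim\mu}\ \big(F^{(j)}\big)^4.$$

Fix all arguments of $F^{(j-1)}$ except the $j$th, and apply (3) to the resulting function on $V$. Summing and averaging over the fixed arguments gives $W_j\le\rho W_{j-1}$. Since $W_0=1$ and $W_t=\mathbb E_{\mathbf e}Q(F_{\mathbf e})$, the proposition follows. $\square$

### 3.3 Checking the table

Fix an integer $d\ge3$. Take $t$ and $\mathcal L$ from Proposition 3.1 with $C=48d^2$. We apply the bipartite graph version [23] of the linearity test [8] to a random view. The expansion used in part 3 below is the argument of Håstad and Wigderson [18].

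**Definition 3.2** *A* check *consists of a tuple $\mathbf e\in\mathcal L^t$ and points $a_1,\dots,a_d,b_1,\dots,b_d\in\Gamma^t$. A table $F$* passes *the check if*

$$F_{\mathbf e}(a_i+b_j)=F_{\mathbf e}(a_i)F_{\mathbf e}(b_j)\qquad\text{for all }1\le i,j\le d.$$

*The check* reads *the table entries that occur in these conditions.*

**Proposition 3.3** *The checks have the following properties.*

1. *The entries read by a check can be filled in at most $4^d$ ways that pass it.*
2. *If $\varphi$ is satisfiable, some table passes at least half of the checks.*
3. *If $\varphi$ is unsatisfiable, every table passes at most a fraction $2^{1-d^2}$ of the checks.*

**Proof.** In a passing table, the $2d$ signs $F_{\mathbf e}(a_i)$ and $F_{\mathbf e}(b_j)$ determine all entries read. This proves part 1.

For part 2, let $X$ violate at most a fraction $1/(2t)$ of the equations, and put $F(v_1,\dots,v_t)=X(v_1)\cdots X(v_t)$. With probability at least $1/2$, $X$ satisfies all of $e_1,\dots,e_t$. In that case $F_{\mathbf e}(u)=\prod_iX_{e_i}(u_i)$ is a character, and the check is passed.

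For part 3, fix $F$ and $\mathbf e$, and write $g=F_{\mathbf e}$. The probability of passing is

$$\mathbb E\prod_{i,j}\frac{1+g(a_i)g(b_j)g(a_i+b_j)}2=2^{-d^2}\sum_{J\subseteq\{1,\dots,d\}^2}\mathbb E\prod_{(i,j)\in J}g(a_i)g(b_j)g(a_i+b_j).$$

The empty set contributes $2^{-d^2}$. For any other $J$, pick $(i,j)\in J$ and fix all points except $a_i$ and $b_j$. The only factor that depends on both is $g(a_i+b_j)$. So the product equals $p(a_i)q(b_j)g(a_i+b_j)$ for some functions $p,q$ with values in $\{\pm1\}$. By Cauchy–Schwarz and Parseval's identity, its expectation is

$$\sum_\sigma\hat p(\sigma)\hat q(\sigma)\hat g(\sigma)\le\max_\sigma|\hat g(\sigma)|\le Q(g)^{1/4}.$$

Now average over $\mathbf e$. By concavity and Proposition 3.2,

$$\Pr[F\text{ passes}]\le2^{-d^2}+\rho^{t/4}\le2^{-d^2}+\exp(-3\delta t/128).\tag{4}$$

Since $\delta t\ge48d^2$, the last term is at most $2^{-d^2}$. $\square$

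### 3.4 From checks to bids

Bids will be passing ways to fill in part of the table, as in [14], for randomly sampled tuples of checks, as in [7, 25]. We also allow each tuple to be shifted, in the spirit of [21]. The shifts ensure that the reduction never errs on a satisfiable formula.

Let $R$ be the number of checks, and number the checks by $\mathbb Z_R$. Let $K=|V|^t$ be the number of table entries. Let $r$ be the least integer with $2^r\ge K+2R+1$, and put $N=2^{(d^2-3)r}$. Since $d$ and $t$ are constants, $R$, $K$, $2^r$, and $N$ are polynomial in the size of $\varphi$.

**Algorithm 3.1 (Construction of the auction)**

*INPUT: The checks obtained from $\varphi$.*

*OUTPUT: An instance of problem (1).*

1. Create $N$ bidders. For each bidder, draw $q_1,\dots,q_{2r}\in\mathbb Z_R$.
2. Each bidder goes through all shifts $z\in\mathbb Z_R$ and all sets $I\subseteq\{1,\dots,2r\}$ of size $r$, and considers the checks $q_i+z$, $i\in I$. For each way to fill in the entries they read so that all of them are passed, the bidder places a bid of price 1.
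3. Say that two bids *conflict* if they have the same bidder or give different values to some entry. For each conflicting pair, create an item that belongs to exactly those two bids.
4. Give each bid one further item of its own, so that the bundles are distinct and nonempty.

**Proposition 3.4** *Algorithm 3.1 runs in polynomial time and creates $n\le2^{(d^2+2d)r}$ bids. If $\varphi$ is satisfiable, the optimal revenue is always $N$. If $\varphi$ is unsatisfiable, the optimal revenue is less than $2^r$ with probability at least $1/2$.*

**Proof.** There are $R\le2^r$ shifts and at most $4^r$ sets $I$. Each choice gives at most $4^{dr}$ bids, by part 1 of Proposition 3.3. Hence

$$n\le N\cdot2^r\cdot4^r\cdot4^{dr}=2^{(d^2+2d)r}.$$

Each choice involves only $O(r)$ entries, so the bids can be listed in polynomial time.

Say that a table *serves* a bidder if it agrees with one of that bidder's bids. Let $Y_F$ be the number of bidders served by $F$. A set of bids is feasible exactly when its bidders are distinct and one table agrees with all of its bids. So the optimal revenue is $\max_FY_F$.

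Suppose $\varphi$ is satisfiable, and let $F$ pass at least half of the checks. Fix any $q_1,\dots,q_{2r}$. For a random shift $z$, the expected number of indices $i$ such that $F$ passes check $q_i+z$ is at least $r$. Some shift therefore gives at least $r$ such indices. Thus $F$ serves every bidder.

Suppose $\varphi$ is unsatisfiable, and fix a table $F$. For given $z$ and $I$, the checks $q_i+z$, $i\in I$, are uniform and independent. By part 3 of Proposition 3.3, $F$ serves a given bidder with probability at most

$$R\cdot4^r\cdot2^{(1-d^2)r}=R/N.$$

The bidders are independent, so $\mathbb E\,2^{Y_F}\le(1+R/N)^N\le4^R$. Markov's inequality and a union bound over the $2^K$ tables give

$$\Pr\big[\max_FY_F\ge2^r\big]\le2^K\cdot4^R\cdot2^{-2^r}\le\tfrac12.\qquad\square$$

### 3.5 Proof of Proposition 2.1

Suppose a polynomial-time algorithm guarantees the bound $n^{1-\epsilon}$ on instances with unit prices. Fix an integer $d\ge\max(3,2/\epsilon)$. Given $\varphi$, construct the auction, run the algorithm, and accept if the revenue it obtains is at least $2^r$.

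If $\varphi$ is satisfiable, the optimum is $N$, and

$$n^{1-\epsilon}\le n^{1-2/d}\le2^{(d^2-4)r}=N/2^r.$$

So we always accept. If $\varphi$ is unsatisfiable, we reject with probability at least $1/2$.

To run this with fair coins, make the $2rN$ draws from $\mathbb Z_R$ by rejection sampling, and accept outright if $8rN$ attempts do not suffice. By Markov's inequality they suffice with probability at least $1/2$. Conditioned on that event, the draws are uniform and independent. So unsatisfiable formulas are still rejected with probability at least $1/4$.

Hence $\mathcal{NP}\subseteq\mathrm{co}\mathcal{RP}$. Taking complements gives $\mathrm{co}\mathcal{NP}\subseteq\mathcal{RP}\subseteq\mathcal{NP}$, so $\mathcal{NP}=\mathrm{co}\mathcal{NP}=\mathcal{RP}$. Therefore $\mathcal{NP}=\mathcal{RP}\cap\mathrm{co}\mathcal{RP}=\mathcal{ZPP}$. $\square$

## 4 Other applications of the proof

The same argument yields several other known results.

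1. **Independent set and clique.** Feasible sets of bids are the independent sets of the conflict graph, which has $n$ vertices, and the cliques of its complement. So we have also proved Håstad's theorem [16]: neither problem has a polynomial-time $n^{1-\epsilon}$-approximation unless $\mathcal{NP}=\mathcal{ZPP}$.

2. **Bounds in the number of items.** Our auctions have $m\le n+\binom n2\le n^2$ items. For fixed $0<\epsilon\le1/2$, a polynomial-time bound $m^{1/2-\epsilon}$ therefore also implies $\mathcal{NP}=\mathcal{ZPP}$, as shown in [15].

3. **Randomized algorithms.** Section 3.5 applies unchanged to a randomized algorithm whose guarantee holds on every run. If the guarantee holds only with probability at least $1/2$, keep the best feasible solution from three runs. Satisfiable formulas are then rejected with probability at most $1/8$, and unsatisfiable ones with probability at least $1/4$. The conclusion in that case is $\mathcal{NP}\subseteq\mathcal{BPP}$.

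## 5 Related proof techniques

The closest constructions that we know are those of Khot [19] and of Khot and Ponnuswami [20]. They start from linear equations and apply graph tests to Hadamard codes attached to tuples of equations, and the latter also amplifies the gap of the equations first. Our views are such Hadamard tables. Their soundness proofs decode the tables into strategies for a repeated game and then invoke parallel repetition. Proposition 3.2 bounds the Fourier coefficients directly.

Several ideas behind that proposition have precedents:

- Dinur and Steurer [13] prove parallel repetition for projection games through a multiplicative, norm-like relaxation of the game's value, which must then be rounded. We need only the standard fact that $L^4$ operator bounds multiply under tensor products, proved in the last step of Proposition 3.2.
- Chan [10] reduces soundness error by taking direct sums of PCPs.
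- Braverman and Minzer [9] combine a linearity-testing device with tensorized Cauchy–Schwarz inequalities to prove parallel repetition for multiplayer XOR games. Their rate of decay depends on the game. Here it is essential that the rate depends only on $\operatorname{unsat}(\mathcal L)$.
- The common symbol $o$ prevents a function from concentrating on a few satisfied equations. It resembles the anchor question of Bavarian, Vidick, and Yuen [5]. Cleve, Culf, and Taller [11] use a similar layout of equations around a common symbol in a gadget for XOR games.

Zuckerman [26] strengthened the conclusion of Håstad's theorem to $\mathcal P=\mathcal{NP}$ by constructing explicit dispersers. That strengthening is not part of Proposition 2.1, and we do not reprove it.

## 6 Conclusions and future research

Using only the basic PCP theorem, we proved that winner determination has no polynomial-time $n^{1-\epsilon}$-approximation for any fixed $\epsilon>0$, unless $\mathcal{NP}=\mathcal{ZPP}$. Squaring a linear system and applying inequality (3) to each coordinate take the place of parallel repetition and long codes. It would be interesting to find an equally elementary deterministic replacement for the sampling in Algorithm 3.1.
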